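# Sharp Bounds on an Entrant's Gain from a Worse Spectrum Sharing Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the femtocell market of Ren, Park and van der Schaar, a congested entrant competes in market shares with one incumbent whose quality of service (QoS) is constant and at least as high. We ask whether the entrant can earn more with a technology whose QoS is no higher at any load, and how much more. Each technology is valued at the equilibrium that is best for the entrant, which may randomize among its best responses. The largest possible revenue ratio is 16/7 over regular distributions of the users' valuations, 2 over distributions with a non-decreasing hazard rate, and 9/8 for the uniform distribution. Each constant is approached in markets whose equilibria are all pure. For uniform valuations, we also show that every smooth technology with a negative QoS slope earns strictly more when its QoS is suitably capped, and that a profitable downgrade benefits every subscriber. With uniform valuations, the effect never occurs between two linearly-degrading QoS functions.

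## I. Introduction

A network service provider (NSP) that enters a femtocell market commits to a spectrum sharing scheme long before it competes for users. Ren, Park and van der Schaar [1] describe each scheme, or technology, by a function that gives the QoS at every load. The entrant computes its equilibrium revenue under each technology and subtracts the cost. In the numerical study of [1], the scheme with the higher QoS earns more, and the other is selected only when it is cheaper.

We study whether the ranking of revenues must follow the ranking of QoS functions. With no incumbent it must, since the better technology commands at least as high a price at every market share. With an incumbent, the slope of the QoS function also matters. An entrant whose network is excellent when lightly loaded is tempted to stay small, and the incumbent expands in response. Giving up the high QoS at light loads removes this temptation, and the incumbent retreats.

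Our main result determines how much any downgrade can be worth. Let $R^*(g)$ be the entrant's highest equilibrium revenue with QoS function $g$, against one incumbent with a constant QoS that is at least as high. The supremum of $R^*(\tilde g)/R^*(g)$ over non-increasing continuous QoS functions $\tilde g\le g$ is as follows.

| Users' valuations | Supremum |
|---|---|
| Regular | $16/7$ |
| Non-decreasing hazard rate | $2$ |
| Uniform | $9/8$ |
| Uniform, with $g$ and $\tilde g$ both affine | $1$ |

The upper bounds in the first two rows allow the entrant to randomize, which is unnecessary when $g$ is log-concave. The matching examples depend neither on randomization nor on the choice of equilibrium.

Section II discusses earlier work and Section III sets up the model. Sections IV and V treat regular and uniform valuations. Section VI returns to technology selection, and Section VII concludes. Proofs are in the appendices.

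## II. Related Work

The market share game comes from [1] and its precursor [2]. These papers give sufficient conditions for a pure equilibrium and compare particular QoS functions numerically. They do not bound the revenue of one technology in terms of another's.

It is well known that a firm can profit from a handicap. Lower quality [3] and limited capacity [4] soften price competition, and damaged goods support price discrimination [5]. Under quantity competition with costless, load-independent qualities, by contrast, firms choose the highest quality [6]. The basic mechanism here is strategic commitment in the sense of Dixit [7] and Fudenberg and Tirole [8]: a QoS cap creates a kink, much as installed capacity does in [7]. Our contribution is the exact value of the commitments that can be made solely by lowering a QoS function. We know of no earlier bound on this value.

In wireless networks, Dinitz and Parter [9] showed that better technology can worsen the equilibria of a transmission game, and bounded the loss. Nguyen et al. [10] showed that additional unlicensed spectrum can reduce welfare under price competition. Neither paper concerns an NSP degrading its own network.

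Two auxiliary functions in our proofs, $xV(x)$ in Appendix B and $\phi$ in Appendix D, are adapted from the potentials for Cournot competition in [11].

## III. Model

### A. NSPs

The incumbent $\mathcal S_1$ chooses a market share $x\in[0,1)$, and the entrant $\mathcal S_2$ simultaneously chooses $\lambda\in[0,1)$. We write $s=x+\lambda$. The incumbent's QoS is normalized to 1, and the entrant's is $q=g(\lambda)$.

### B. Users

There is a unit mass of users. A user with valuation $\alpha$ obtains $\alpha q-p$ from a service with QoS $q$ and price $p$, and obtains zero by not subscribing. Valuations have distribution $F$ with density $f$. Define

$$z(s)=F^{-1}(1-s),\qquad w(s)=-z'(s),\qquad r(s)=sz(s).$$

As derived in [1], the revenues at the market-clearing prices are

$$R_1=(1-q)\,r(x)+q\,x\,z(s),\qquad R_2=q\,\lambda\,z(s) \tag{1}$$

for $s\le1$. Both are zero for $s>1$.

### C. Assumptions and Remarks

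*Assumption 1:* A technology is a continuous non-increasing function $g:[0,1]\to(0,1]$.

*Assumption 2:* $F$ is supported on $[0,\beta]$, where $f$ is continuous and positive. Moreover, $F$ is *regular* [12], meaning that $r$ is concave.

Thus $z(1)=0$, and $w$ is continuous and positive. The hazard rate $f/(1-F)$ is non-decreasing exactly when $sw(s)$ is non-decreasing. This implies regularity, since $r'=z-sw$.

*Definition 1:* An *equilibrium* is a Nash equilibrium in which the incumbent chooses one share and the entrant may randomize. The entrant's highest equilibrium revenue is $R^*(g)$. A technology $\tilde g$ is a *downgrade* of $g$ if $\tilde g\le g$ on $[0,1]$.

*Remark 1 (Smoothness):* In [1], $g$ is continuously differentiable and below 1. We allow corners because caps create them. Our constants remain sharp in the narrower class (see the end of Appendix C).

## IV. Market With Regular Valuations

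### A. The Best Equilibrium

For $\lambda>0$ and $s\le1$, the incumbent's marginal revenue is

$$M(x,\lambda,q)=(1-q)r'(x)+q\,m(x,\lambda),$$

where

$$m(x,\lambda)=z(s)-xw(s)=\frac xs\,r'(s)+\frac\lambda s\,z(s). \tag{2}$$

Consequently,

$$sM=R_2+(1-q)\,s\,r'(x)+q\,x\,r'(s). \tag{3}$$

**Lemma 1.**

(a) $m$ strictly decreases when $s$ and $x/s$ both strictly increase. On the region $s\le 1$, $R_1$ is concave in $x$, and $\lambda z(x+\lambda)$ is strictly concave in $\lambda$ for $x>0$.

(b) If $M\le0$ and $R_2>0$, then $R_2\le-sr'(s)$. If $M\ge0$ and $r'(x)\le0$, then $R_2\ge-xr'(x)$.

(c) Every best response of the entrant satisfies $\lambda>0$, $s<1$ and $\lambda w(s)\le z(s)$. The last inequality is equivalent to $-\lambda r'(s)\le xz(s)$.

*Proof:* By (2), $m$ is an average of two non-increasing functions $r'(s)<z(s)$, with weight $x/s$ on the smaller. The derivative of $\lambda z(x+\lambda)$ has the same form with $x$ and $\lambda$ exchanged. This proves (a). Part (b) follows from (3) and $r'(s)\le r'(x)$. For (c), the entrant can always earn a positive revenue. Lowering $\lambda$ does not lower $g(\lambda)$, so $\lambda z(x+\lambda)$ cannot have a negative derivative at a best response. $\square$

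Let $V(x)$ be the entrant's maximal revenue against $x$. It is strictly decreasing and Lipschitz. Define

$$x^*=\inf\{x:\ M(x,\lambda,g(\lambda))\le0\text{ for some best response }\lambda\text{ to }x\}.$$

**Lemma 2.** We have $0<x^*<1$. At $x^*$ there is a best response with $M\le0$ and one with $M\ge0$. The share $x^*$ is the incumbent's smallest equilibrium share, so $R^*(g)=V(x^*)$. If $g$ is log-concave, every equilibrium is pure. If $F$ is uniform, a pure equilibrium attains $R^*(g)$.

*Proof:* See Appendix A. $\square$

### B. The Gain From a Downgrade

**Theorem 1.** Under Assumptions 1 and 2, every downgrade $\tilde g$ of $g$ satisfies

$$R^*(\tilde g)\le\tfrac{16}{7}\,R^*(g).$$

If the hazard rate is non-decreasing, then $R^*(\tilde g)\le2R^*(g)$.

*Proof:* See Appendix B. $\square$

Two facts limit the gain. First, by Lemma 1(c), no technology can commit the entrant to serve more users than it would with a constant QoS. Second, if $V$ rose too quickly as the incumbent retreated below $x^*$, then $g$ itself would have a better equilibrium.

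**Theorem 2.** Neither constant in Theorem 1 can be reduced. Each is approached by markets of the corresponding class in which $\tilde g$ is constant, all equilibria under both technologies are pure, and the gain holds between every pair of equilibria.

*Proof:* See Appendix C. $\square$

In the example for $16/7$, subscribers share a small fixed capacity, subject to a peak QoS and a guaranteed floor. The entrant more than doubles its revenue by offering only the floor.

## V. Market With Uniform Valuations

Let $F$ be uniform, with $\beta=1$ by a choice of units. With $T=\lambda g(\lambda)$, which we call the entrant's *throughput*,

$$R_2=T(1-x-\lambda),\qquad M=1-2x-T. \tag{4}$$

### A. The Gain From a Downgrade

**Theorem 3.** For uniform valuations, every downgrade satisfies $R^*(\tilde g)\le\frac98R^*(g)$. The constant cannot be reduced, even if each technology has a unique equilibrium.

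*Proof:* See Appendix D. $\square$

The constant equals the textbook ratio of Stackelberg to Cournot profit for linear demand, but it arises differently. By Lemma 1(c), no technology sustains the textbook leader's outcome $(x,\lambda)=(1/4,1/2)$.

### B. QoS Caps and the Users

The next result shows that profitable downgrades are the rule, although a comparison of affine QoS functions cannot reveal them.

**Proposition 1.** Let valuations be uniform.

(a) If $g$ is continuously differentiable with $g'<0$, then $R^*(\min\{g,a\})>R^*(g)$ for some cap $a$.

(b) If $\tilde g\le g$ are both affine, then $R^*(\tilde g)\le R^*(g)$.

(c) Suppose that $\tilde g\le g$ and $R^*(\tilde g)>R^*(g)$, and compare pure equilibria attaining these revenues. Every user who subscribes under $g$ is strictly better off under $\tilde g$, and total welfare is strictly higher.

*Proof:* See Appendix E. $\square$

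## VI. Technology Selection and Numerical Results

Let $k$ and $\tilde k$ be the per-period costs of $g$ and of a downgrade $\tilde g$. The entrant cannot discard $\tilde g$ merely because $\tilde k\ge k$. It can do so when $\tilde k-k\ge(\Gamma-1)R^*(g)$, where $\Gamma$ is the applicable constant above. No smaller margin is valid for the whole class.

As an illustration, take the fitted QoS functions of [1], with uniform valuations and an incumbent QoS of 1.687. In normalized units, a constant QoS $a$ gives the entrant the share $1/(4-a)$. We choose the cap with $a=g(1/(4-a))$, under which that outcome remains an equilibrium. The table reports rounded values in the units of [1].

| Scheme | QoS | Cap | Share without / with cap | Revenue without / with cap |
|---|---|---|---|---|
| Split | $1.633-0.088\lambda$ | 1.604 | 0.324 / 0.328 | 0.1716 / 0.1725 |
| Common | $1.611-0.129\lambda$ | 1.569 | 0.320 / 0.326 | 0.1652 / 0.1665 |

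These curves are nearly flat, and the gains are below 1%. In the limiting example for Theorem 3, the entrant gives up a fifth of its equilibrium QoS. Its share rises from $1/6$ to $5/16$, and its revenue from $5/72$ to $5/64$.

## VII. Conclusion

Against one constant-QoS incumbent, a worse technology can raise the entrant's best equilibrium revenue in the market share game. The sharp factors are $16/7$ for regular valuations, 2 for a non-decreasing hazard rate, and $9/8$ for uniform valuations. We have not treated (1) irregular distributions, (2) several or congested incumbents, or (3) markets in which both NSPs may downgrade.

## Appendix A: Proof of Lemma 2

The best-response correspondence has a closed graph. At $x=0$ we have $M>0$, while $M\to r'(1)<0$ as $x\to1$. Hence $0<x^*<1$, and some best response $\lambda^-$ to $x^*$ has $M\le0$. A limit of best responses from the left gives a best response $\lambda^+$ with $M\ge0$.

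Let the entrant randomize between $\lambda^-$ and $\lambda^+$ so that the mean of $M$ is zero. We show that $x^*$ is optimal for the incumbent. Put $s^-=x^*+\lambda^-$.

On $[0,s^-]$, each function $R_1(\cdot,\lambda^\pm)$ lies below its tangent at $x^*$. Where the shares are feasible, this is concavity. Elsewhere $R_1=0$, so it suffices that the tangent be non-negative on $[x^*,s^-]$. This is clear for $\lambda^+$. For $\lambda^-$, we have $M\ge r'(s^-)$, so Lemma 1(c) gives

$$-\lambda^-M\le x^*z(s^-)\le R_1(x^*,\lambda^-).$$

Beyond $s^-$, both functions are non-increasing. Indeed, Lemma 1(b) gives $0<V(x^*)\le-s^-r'(s^-)$. If $M\ge0$ against $\lambda^\pm$ at a feasible $x\ge s^-$, it would also give

$$R_2(x,\lambda^\pm)\ge-xr'(x)\ge-s^-r'(s^-)\ge V(x^*),$$

which is impossible because $x>x^*$. Thus $x^*$ is an equilibrium share.

At any $x<x^*$, all best responses have $M>0$, so the incumbent gains by expanding. Hence $x^*$ is the smallest equilibrium share.

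If $g$ is log-concave, Lemma 1(a) makes $R_2$ strictly log-concave in $\lambda$ for $x>0$, so best responses are unique.

If $F$ is uniform, adding two optimality inequalities from (4) shows that best-response throughputs are non-increasing in $x$. They are below $1-2x$ for $x<x^*$, so they are at most $1-2x^*$ at $x^*$. Hence $\lambda^-$ has $M=0$, and $(x^*,\lambda^-)$ is a pure equilibrium. $\blacksquare$

## Appendix B: Proof of Theorem 1

Throughout, $V$, $x^*$ and best responses refer to $g$, and $V^*=V(x^*)$. Lemmas 1 and 2, applied to $\tilde g$, give $x_0$, $\lambda_0$ and $a\le g(\lambda_0)$ such that, with $s_0=x_0+\lambda_0$,

$$R_0:=R^*(\tilde g)=a\lambda_0z(s_0),\qquad M(x_0,\lambda_0,a)\le0,\qquad\lambda_0w(s_0)\le z(s_0). \tag{5}$$

Since $g\ge a$ on $[0,\lambda_0]$,

$$V(x)\ge a\lambda z(x+\lambda)\quad\text{for feasible }\lambda\le\lambda_0. \tag{6}$$

If $x^*\le x_0$, then $V^*\ge R_0$ by (6). If $x^*\ge s_0$, then Lemma 1(b) gives $r'(s_0)<0$ and

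$$V^*\ge-x^*r'(x^*)\ge-s_0r'(s_0)\ge R_0.$$

We therefore assume $x_0<x^*<s_0$.

Wherever $V$ is differentiable, $V'(x)=-q\lambda w(s)$ for any best response $\lambda$, with $q=g(\lambda)$. Hence, for almost every $x<x^*$,

$$(xV)'=\lambda M-(1-q)\lambda r'(x)\ge-(1-q)\lambda r'(x). \tag{7}$$

### Case 1: $r'(x_0)<0$

We show that $V^*\ge\frac7{16}R_0$. By (7), $xV$ is non-decreasing on $[x_0,x^*]$. Put $t=x_0/\lambda_0$. If $t\ge1$, then $V^*\ge x_0R_0/s_0\ge R_0/2$.

Let $t<1$. By (6), $V(x)\ge R_0(s_0-x)/\lambda_0$ on $[x_0,s_0]$. If $x^*\le s_0/2$, this gives $V^*\ge R_0/2$. Otherwise, evaluating $xV$ at $s_0/2$ gives

$$x^*V^*\ge s_0R_0\,\frac{1+t}{4}. \tag{8}$$

Since $x^*<s_0$, this settles $t\ge3/4$.

For $t<3/4$, use (3), (5) and $-r'(s_0)\le tz(s_0)$ to obtain

$$R_0\le-s_0r'(x_0)-ax_0r'(s_0)\le-s_0r'(x_0)+t^2R_0.$$

By Lemma 1(b) and concavity,

$$V^*/x^*\ge-r'(x^*)\ge-r'(x_0)\ge(1-t^2)R_0/s_0.$$

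Multiplying by (8) yields $(V^*/R_0)^2\ge(1+t)^2(1-t)/4$. The right side is log-concave, and equals $1/4$ at $t=0$ and $(7/16)^2$ at $t=3/4$. This completes Case 1.

Case 1 cannot occur when $H(s)=sw(s)$ is non-decreasing. In that situation, for $x>0$,

$$z(x)-z(s)\ge H(x)\ln(s/x)\ge H(x)(1-x/s),\qquad xw(s)\ge H(x)\,x/s.$$

Thus $m\le r'(x)$, and so $M\le r'(x)$. Since $x_0<x^*$, it follows that $r'(x_0)>0$.

### Case 2: $r'(x_0)\ge0$

We show that $V^*\ge R_0/2$. Put $\kappa=-m(x_0,\lambda_0)$. By (5),

$$0\le(1-a)r'(x_0)\le a\kappa,\qquad\kappa\le z(s_0)\,(x_0/\lambda_0-1). \tag{9}$$

In particular, $x_0\ge\lambda_0$. Define

$$W(x)=\tfrac12s_0R_0+\tfrac12a\kappa(s_0-x)^2.$$

By (9) and (6), $W(x_0)\le x_0R_0\le x_0V(x_0)$. Let $\lambda$ be a best response to some $x\in(x_0,x^*)$, so that $M>0$. We prove two claims.

**Claim A.** If $\lambda\le\lambda_0$, then $(1-q)\lambda r'(x)\le a\kappa(s_0-x)$.

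**Claim B.** If $\lambda>\lambda_0$, then $xV(x)\ge W(x)$.

By these claims and (7), the Lipschitz function $xV-W$ has a non-negative derivative at almost every point of $(x_0,x^*)$ where it is negative. It is non-negative at $x_0$, so it never becomes negative. Hence $x^*V^*\ge s_0R_0/2$, and $V^*\ge R_0/2$ follows.

*Proof of Claim A.* Here $q\ge a$ and $x/s>x_0/s_0$. By (9), $(1-q)r'(x)\le a\kappa$. If $s>s_0$, Lemma 1(a) gives $m<-\kappa$, and then $M<0$, a contradiction. Thus $\lambda\le s_0-x$, and the claim follows.

*Proof of Claim B.* Put $s_1=x+\lambda_0$, so that $x<s_0<s_1<s$.

*Step 1: Comparison with a chord.* Let $y\mapsto B-\delta y$ be the line that agrees with $r$ at $s_1$ and $s$. We have $\delta\ge-r'(s_0)>0$, and hence $B>0$. The inequalities to be proved are invariant under rescaling shares and valuations. We may therefore take $B=\delta=1$.

Put $\zeta=z(s_1)=1/s_1-1$. Concavity of $r$ gives

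$$z(y)\le1/y-1\ \ (0<y\le s_1),\qquad z(s)=1/s-1,\qquad w(s)\ge1/s^2. \tag{10}$$

Let $e=1/s_0-1-z(s_0)\ge0$. The slope $r'(s_0)$ is at least that of the chord from $s_0$ to $s_1$, which is $-1+s_0e/(s_1-s_0)$. Substituting in (2),

$$\kappa\le1-\frac{\lambda_0}{s_0^2}-e\Big(\frac{x_0}{s_1-s_0}-\frac{\lambda_0}{s_0}\Big)\le1-\frac{\lambda_0}{s_0^2}, \tag{11}$$

because $s_1-s_0<\lambda_0\le x_0$.

*Step 2: We show that $\zeta\ge\lambda_0/s_0^2$.* Suppose the contrary. Then (11) gives $0\le\kappa<1-\zeta$, so $s_1>1/2$.

Lemma 1(c) and (10) give $s\le\sigma:=\sqrt x$. Thus $1/2<\sigma<1$, and

$$\lambda\le v_0:=\sigma-\sigma^2<x.$$

Since $y/(x+y)^2$ increases on $[0,x]$, we have $\lambda/s^2\le v_0/x$. Now $M>0$ and (10) imply

$$(1/q-1)\,r'(x)\ge1-\lambda/s^2\ge1-v_0/x>0. \tag{12}$$

The maximum of $y\,(1/(x+y)-1)$ over $y\ge0$ is $(1-\sigma)^2$. Hence $\tau:=(1-\sigma)^2/(\lambda_0\zeta)\ge1$. By (6), $q\lambda z(s)\ge a\lambda_0\zeta$, so $1/q\le\tau/a$. Using $0<r'(x)\le z(x)\le1/x-1$ and (9),

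$$(1/q-1)r'(x)\le(\tau-1)r'(x)+\tau(1/a-1)r'(x)<(\tau-1)(1/x-1)+\tau(1-\zeta).$$

Put $v=x\zeta$. Together with (12), the last inequality reads $\tau(1-v)>1-v_0$. Since $\lambda_0\zeta=v/(x+v)-v$, this is

$$(1-\sigma)^2(1-v)>(1-v_0)\Big(\frac{v}{x+v}-v\Big). \tag{13}$$

As functions of $v$, the left side is affine and the right side is concave. They agree at $v=v_0$ and at $v=1-\sigma$, so (13) fails between these points. But $v>v_0$ because $s_1<\sigma$, and $v<1-\sigma$ because

$$v^2<s_0^2\zeta^2<\lambda_0\zeta\le(1-\sigma)^2.$$

This contradiction proves Step 2.

*Step 3: Conclusion.* Put $u=s_0-x\in(0,\lambda_0)$. By (6), $V(x)\ge a\lambda_0\zeta$. By (10) and (11),

$$\frac{2W(x)}{a\lambda_0}\le1-s_0+\frac{u^2}{\lambda_0}-\frac{u^2}{s_0^2}\le1-x-\frac{u^2}{s_0^2}.$$

It suffices to bound the last expression by $2x\zeta$, which is equivalent to

$$\frac{\lambda_0^2}{s_1^2}-\frac{u^2}{s_0^2}\le\frac{x^2}{s_1^2}-x.$$

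The left side equals

$$x\Big(\frac1{s_0}-\frac1{s_1}\Big)\Big(\frac{\lambda_0}{s_1}+\frac u{s_0}\Big)\le x\Big(\frac{\lambda_0}{s_0^2}-\frac{\lambda_0}{s_1^2}\Big)\le x\Big(\zeta-\frac{\lambda_0}{s_1^2}\Big)=\frac{x^2}{s_1^2}-x,$$

where the second inequality is Step 2. This proves Claim B and the theorem. $\blacksquare$

## Appendix C: Proof of Theorem 2

Both examples use

$$z_K(s)=z_\infty(s)\big(1-e^{-K(1-s)}\big),$$

where $z_\infty$ is smooth, positive and non-increasing on $[0,1]$, and $r_\infty(s)=sz_\infty(s)$ is concave. We have $z_K'<0$ and

$$r_K''\le-Ke^{-K(1-s)}(2r_\infty'+Kr_\infty)\le0$$

for large $K$, so Assumption 2 holds. We let $K\to\infty$ with the other parameters fixed, and consider any convergent sequence of equilibria.

**Constant QoS.** Under $\tilde g\equiv a$, equilibria are pure and satisfy

$$\lambda w_K(s)=z_K(s),\qquad(1-a)r_K'(x)+az_K(s)(1-x/\lambda)=0. \tag{14}$$

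Suppose that $s\to1$, as we check below in each example. Concavity and (14) give

$$xr_K'(x)\le r_K(x)\le r_K(s)-\lambda r_K'(s)=(s+x)z_K(s).$$

Hence $ax(x/\lambda-1)\le2$, so $x$ does not tend to 1. Comparing $\lambda$ with fixed shares slightly below its limit shows that $z_K(s)\to z_\infty(1)$. In the limit, therefore,

$$(1-a)r_\infty'(x)+az_\infty(1)\frac{1-2x}{1-x}=0,\qquad R_2=a(1-x)z_\infty(1). \tag{15}$$

The left side of the first equation is strictly decreasing in $x$, so it determines the limit.

**The constant 2.** Let $z_\infty\equiv1$. Then $w_K$ is increasing, so the hazard rate is non-decreasing. The first equation of (14) forces $s\to1$. By (15), the revenue under $\tilde g\equiv a$ tends to $a^2/(1+a)$.

For small $a$, let $y$ be the smaller root of $y=a^2+y^2$. Define $g(\lambda)=T(\lambda)/\lambda$, with $g(0)=1/2$, by

$$T(\lambda)=\begin{cases}\lambda/2,&\lambda\le y,\\ (a^2+\lambda^2)/2,&y\le\lambda\le a,\\ a\lambda,&\lambda\ge a.\end{cases}$$

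This is a technology with $a\le g\le1/2$. Away from $y$, the derivative of $R_2$ in $\lambda$ has the sign of

$$1-x-\lambda-K^{-1}\ln(1+KT/T').$$

The ratio $T/T'$ equals $\lambda$ on the outer pieces and jumps upward at $y$. On $(y,a]$ it is at least $a$ and has a bounded derivative. For large $K$, the displayed expression is thus strictly decreasing in $\lambda$. Best responses are unique, so equilibria are pure.

Suppose that the equilibrium shares $\lambda$ have a limit above $y$. Then $w_K(s)=z_K(s)T'/T$ is bounded, so $z_K(s)=1-w_K(s)/K\to1$. Also $r_K'(x)\to1$. Hence $M$ tends to $1-xT'/\lambda\ge1-x>0$, contradicting $M=0$.

The limiting revenue under $g$ is therefore at most $T(y)=y/2$. The limiting ratio is at least $2a^2/((1+a)y)$, which tends to 2 as $a\to0$.

**The constant 16/7.** For small $\delta>0$, let

$$\eta=\delta^2,\quad a=\frac{4\delta}{1+8\delta},\quad z_\infty(s)=\frac1{s+\eta}-\delta,\quad g(\lambda)=\max\Big\{a,\min\Big\{\frac12,\frac\delta\lambda\Big\}\Big\}.$$

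Under $\tilde g\equiv a$, suppose that $s$ has a limit below 1. In the limit, (14) gives $\lambda/(s+\eta)^2=z_\infty(s)$, and then

$$M=\frac{(1-a)\eta}{(x+\eta)^2}+\frac{a(\lambda+\eta)}{(s+\eta)^2}-\delta\ge az_\infty(1)-\delta>0,$$

a contradiction. So (15) applies. Divide its first equation by $\delta$ and let $\delta\to0$. The left side tends to $-1+4(1-2x)/(1-x)$ on $(0,1)$, so the root tends to $3/7$. The revenue is thus $(16/7+o(1))\delta$.

Under $g$, no best response exceeds $2\delta$. On $[2\delta,\delta/a]$, the product $\lambda g(\lambda)$ is constant while $z_K$ decreases. For feasible $\lambda\ge\delta/a$, put $\Sigma=x+\lambda+\eta\in[2\delta,1+\eta]$. Since $(s+\eta)z_K(s)$ decreases,

$$\frac{R_2(x,\lambda)}{R_2(x,2\delta)}\le\frac{a\lambda(x+2\delta+\eta)}{\delta\Sigma}\le\frac{a(\Sigma+2\delta)^2}{4\delta\Sigma}\le\frac{a(1+7\delta)}{4\delta}<1.$$

As $g$ is constant on $[0,2\delta]$, Lemma 1(a) shows that equilibria are pure.

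If $s\to1$, the limiting revenue is at most $\delta z_\infty(1)\le\delta$. Otherwise, Lemma 1(b) bounds it by $-sr_\infty'(s)\le\delta$. The ratio therefore approaches $16/7$. $\blacksquare$

**Smooth technologies.** If $g_n\to g$ uniformly, limits of best responses are best responses. Hence $\liminf x^*(g_n)\ge x^*(g)$ and $\limsup R^*(g_n)\le R^*(g)$. In these examples and in that of Appendix D, $\tilde g$ is constant and $\tilde g\le g<1$. Mollifying $g$ therefore preserves the lower bounds on $R^*(\tilde g)/R^*(g)$, as claimed in Remark 1.

## Appendix D: Proof of Theorem 3

**Upper bound.** Take best pure equilibria $(x^*,\lambda^*)$ for $g$ and $(x_0,\lambda_0)$ for $\tilde g$. Let their revenues be $R$ and $R_0$. Their throughputs are $T=1-2x^*$ and $T_0=1-2x_0$. Since $R_0\le V(x_0)$, we may assume $x_0<x^*$.

By (4), $-V'(x)\le1-2x$ for almost every $x<x^*$. Integrating over $[x_0,x^*]$ gives

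$$R_0-T_0^2/4\le R-T^2/4=:\phi.$$

Lemma 1(c) gives $\lambda_0\le(1-x_0)/2$, so $R_0\ge T_0(1+T_0)/4$. Thus $T_0\le4\phi$ and $R_0\le\phi+4\phi^2$. Since $\lambda^*\ge T$, we also have $\phi\le T(2-3T)/4$.

It remains to prove $\phi+4\phi^2\le\frac98(\phi+T^2/4)$, that is,

$$32\phi^2-\phi-\tfrac94T^2\le0.$$

The left side is convex in $\phi$ and negative at $\phi=0$. At $\phi=T(2-3T)/4$, it equals $-\frac12T(1-T)(6T-1)^2\le0$. This proves the bound.

**Sharpness.** Define

$$C(T)=\begin{cases}T^2,&T\le1/6,\\ T/2+T^2/4-1/16,&1/6\le T\le1/4,\\ 5T^2/4,&T\ge1/4.\end{cases}$$

This function is continuous and strictly convex, and $C(T)/T^2$ is non-decreasing. The relations $\lambda=C(T)/T$ and $g_0(\lambda)=T/\lambda$ therefore define a technology with $4/5\le g_0\le1$.

Let $g=\theta g_0$ with $0<\theta<1$. The entrant maximizes $\theta[(1-x)T-C(T)]$, so its best response is unique. At an equilibrium, $1-x=(1+\theta T)/2$ must be a subgradient of $C$ at $T$. We have $C'<1/3$ for $T<1/6$, and $C'\ge(1+T)/2$ for $T>1/6$. The only equilibrium thus has $T=1/6$, and its revenue tends to $5/72$ as $\theta\to1$.

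The constant downgrade $a=4\theta/5$ has a unique equilibrium, with $\lambda=1/(4-a)$. Its revenue $a/(4-a)^2$ tends to $5/64$. The ratio tends to $9/8$. $\blacksquare$

## Appendix E: Proof of Proposition 1

Let $(x^*,\lambda^*)$ be a best pure equilibrium for $g$. Put $s^*=x^*+\lambda^*$ and $T(\lambda)=\lambda g(\lambda)$.

**(a)** The entrant's first-order condition is $T'(\lambda^*)(1-s^*)=T(\lambda^*)$. Hence $T'(\lambda^*)>0$. Since $T'(\lambda^*)<g(\lambda^*)$, it also gives $\lambda^*<1-s^*$. The function

$$L(\lambda)=T(\lambda)\Big(\frac{1+T(\lambda)}2-\lambda\Big)$$

satisfies $L(\lambda^*)=R^*(g)$ and $L'(\lambda^*)=T(\lambda^*)T'(\lambda^*)/2>0$.

Choose $\lambda_0$ slightly above $\lambda^*$, and put $a=g(\lambda_0)$ and $x_0=(1-T(\lambda_0))/2$. Then $L(\lambda_0)>R^*(g)$ and $\lambda_0<1-x_0-\lambda_0$. Under the cap $a$, the entrant's revenue against $x_0$ is strictly increasing on $[0,\lambda_0]$. Every best response is thus at least $\lambda_0$, and so has throughput at least $T(\lambda_0)$. Hence $M\le0$ at $x_0$. By Lemma 2, $R^*(\min\{g,a\})\ge L(\lambda_0)$.

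**(b)** Fix $x$, and let $\lambda,\tilde\lambda\le1/2$ be best responses under $g$ and $\tilde g$. Write $\tilde T(\lambda)=\lambda\tilde g(\lambda)$.

If $\lambda\ge\tilde\lambda$, optimality of $\lambda$ gives $T(\lambda)\ge T(\tilde\lambda)\ge\tilde T(\tilde\lambda)$. If $\lambda<\tilde\lambda$, use the first-order conditions and the identity $T'(\lambda)=g(2\lambda)$ for affine $g$:

$$T(\lambda)=g(2\lambda)(1-x-\lambda)\ge\tilde g(2\tilde\lambda)(1-x-\tilde\lambda)=\tilde T(\tilde\lambda).$$

By (4), $x^*(g)\le x^*(\tilde g)$. Since $V$ is also pointwise at least as large under $g$, the claim follows.

**(c)** Let $(x_0,\lambda_0)$ be the equilibrium under $\tilde g$, with total share $s_0$ and throughput $T_0$. Since $V(x_0)\ge R^*(\tilde g)>V(x^*)$, we have $x_0<x^*$ and $T_0>T(\lambda^*)$. Optimality of $\lambda^*$ then forces $\lambda_0>\lambda^*$. Moreover, $\tilde g(\lambda_0)\le g(\lambda^*)\le1$ gives $T_0-T(\lambda^*)\le\lambda_0-\lambda^*$, and hence $s_0>s^*$.

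The incumbent's equilibrium price is $1-x-T=x$, so it falls. Every user with $\alpha\ge1-x^*$ therefore gains. The user with $\alpha=1-s^*$ also gains, because $s_0>s^*$. Users between these two valuations choose the entrant in both equilibria. Their gain is affine in $\alpha$, and so it is positive throughout.

Finally, total welfare is $x-x^2/2+T(1-x-\lambda/2)$. At $x=(1-T)/2$ it equals $3/8+T^2/8+R_2/2$. Both $T$ and $R_2$ have increased. $\blacksquare$
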